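# Honest inference for quantile treatment effects on long-term outcomes is sensitivity analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial that records only surrogates can be combined with observational data to identify quantile treatment effects on a long-term outcome. The available confidence intervals rest on convergence rates for machine learning estimators, which the data cannot confirm. We determine what can be inferred from the identifying assumptions themselves. If the surrogate is continuous, then at every sample size a confidence set is uniformly valid under transportability and positivity if and only if it is uniformly valid when these assumptions hold only given an unrecorded variable. The equivalence persists when numerical bounds on the nuisance errors are added. We give in closed form the interval that every uniformly valid procedure must cover, and we construct a finite-sample valid interval that converges to it. We then show that, over any totally bounded family of regular distributions, this construction with $O(N^2)$ training records matches any uniformly valid procedure that uses $N$ records. The constants depend neither on the family nor on the number of covariates, and the exponent two cannot be lowered.

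## 1 Introduction

Clinical trials often close before the outcome that matters to patients can be recorded. Registries do record that outcome, but their treatments are not randomized. When both sources contain a short-term surrogate, the law of the outcome given the surrogate can be learned from the registry and averaged over the trial. This strategy has been developed for average effects by Chen and Ritzwoller (2023), Athey et al. (2025), Hu et al. (2025) and Kallus and Mao (2025).

Z. Liu et al. (2026) carry it over to the quantile treatment effect (QTE); see also N. Liu et al. (2026). They prove identification under randomization, positivity and transportability. Their normal approximation requires, in addition, that the nuisance functions be learned at rate $o(N^{-1/4})$. They note that the required density estimate can be unstable, and they leave sensitivity analysis for future work.

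Their study of IgA nephropathy, with 52 trial patients and 474 registry patients, raises two concerns. The learners may be inaccurate, and transportability may fail because some prognostic variable was not recorded. The first is usually regarded as a problem of estimation and the second as a problem of identification. We show that for honest, that is uniformly valid, inference they are the same problem, and we solve it.

Identification alone is known not to deliver shrinking honest intervals (Robins and Ritov, 1997; Aronow et al., 2025). Shah and Peters (2020) prove that conditional independence cannot be tested given a continuous variable. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) obtain minimax rates when only the accuracy of the learners is assumed. These results do not say which values of the effect can be excluded at a given distribution. The closest result of that kind is due to Barber (2020), who finds the limiting length of distribution-free intervals for a binary regression function; Lee and Barber (2021) study discrete covariates.

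A separate literature bounds effects under limited unmeasured confounding (Tan, 2006; Aronow and Lee, 2013; Masten and Poirier, 2018; Dorn and Guo, 2023), including transported effects (Asiaee et al., 2026; Wang, 2026). Dual forms of such bounds remain valid when learners fail (Ji et al., 2023; Dorn et al., 2025). We use both ideas. In that literature the bounds are the price of giving up an identifying assumption. Here they turn out to be the best attainable answer when the assumption is kept and is true.

We make three contributions. First, we prove that the identified model and a model with an unrecorded variable have exactly the same honest confidence sets, at every sample size. Second, we find the shortest honest interval for the long-term QTE in the large-sample limit. It is attained by a procedure that is valid in finite samples for any learner and needs no density estimate. Third, we treat samples too small for that limit to be reached. Whatever any honest method can establish from $N$ records, our procedure can establish from $O(N^2)$ records, and the square is necessary. Polynomial reductions from refutation to learning are known in learning theory (Vadhan, 2017; Kothari and Livni, 2018), and quadratic gaps are known in particular models (Kong and Valiant, 2018). We know of no earlier statement of this kind for confidence intervals.

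Section 2 sets out the model and the sensitivity bounds. Section 3 proves the equivalence and the resulting lower bound. Section 4 constructs the interval and establishes its optimality. Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminaries

Let $T\in\{0,1\}$ be the treatment, $X\in\mathbb R^{d_x}$ the baseline covariates, $S\in\mathbb R^{d_s}$ the surrogate and $Y\in\mathbb R$ the long-term outcome. Write $V=(X,S)$. Let $G=1$ for the trial and $G=0$ for the observational sample. We observe independent copies of $W=(G,T,V,(1-G)Y)$. Fix $\varepsilon\in(0,1/2)$ and put $\Lambda=(1-\varepsilon)/\varepsilon$.

**Assumption 2.1 (Randomization).** Treatment in the trial is randomized given $X$, with known probability $\Pr(T=1\mid X,G=1)=e(X)\in[\varepsilon,1-\varepsilon]$.

**Assumption 2.2 (Positivity).** $\Pr(T=1\mid V,G=0)$ and $\Pr(G=1\mid V,T)$ lie in $[\varepsilon,1-\varepsilon]$.

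**Assumption 2.3 (Transportability).** $Y\perp G\mid V,T$.

**Assumption 2.4 (Continuity).** (a) The law of $S$ given $X$ has no atoms. (b) $Y$ has a Lebesgue density given $(V,T)$.

Assumptions 2.1–2.3 are the identifying conditions of Z. Liu et al. (2026), written for the factual variables. Every law satisfying them comes from potential outcomes that satisfy their version: draw the unobserved pair $(S(t),Y(t))$ independently from the law of $(S,Y)$ given $(X,T=t,G=1)$. We take $e$ as known, as it is in a trial. This makes the model smaller and our lower bounds stronger.

Let $e_1=e$, $e_0=1-e$, $A_t=\mathbb I(T=t)/e_t(X)$ and $\nu=\Pr(G=1)\ge\varepsilon$. The distribution function of $Y(t)$ in the trial population is
$$\Gamma_t(q)=\nu^{-1}\mathbb E[A_tG\,\mathbb I(Y\le q)].$$
The target is $\Delta_\tau=q^1_\tau-q^0_\tau$, where $q^t_\tau=\inf\{q:\Gamma_t(q)\ge\tau\}$.

Let $\mathcal M$ be the set of laws of $(V,G,T,Y)$ that satisfy Assumptions 2.1–2.4, and let $\mathcal P$ be the corresponding set of laws of $W$. On $\mathcal M$ the target is point identified.

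**Definition 2.1 (Honesty).** A confidence set $C$ based on $N$ records is *honest* at level $1-\alpha$ if $\Pr(\Delta_\tau\in C)\ge1-\alpha$ under every law in $\mathcal M$.

**Definition 2.2 (Model with an unrecorded variable).** A law of $(V,G,T,Y)$ belongs to $\mathcal M^+$ if it satisfies Assumptions 2.1 and 2.4(a), and there is a random vector $U$ such that Assumptions 2.2, 2.3 and 2.4(b) hold with $(V,U)$ in place of $V$.

Clearly $\mathcal M\subset\mathcal M^+$. For $P\in\mathcal P$, let $F_t(q\mid V)$ and $f_t(q\mid V)$ be the distribution function and density of $Y$ given $(V,T=t,G=0)$. Define
$$g_t(V)=\Pr(G=1\mid V,T=t),\qquad o_t=\frac{g_t}{1-g_t},\qquad \pi_t=\frac{o_t-\Lambda^{-1}}{\Lambda-\Lambda^{-1}}\in[0,1].$$
Writing $F_t$ for $F_t(q\mid V)$, put
$$\Gamma_t^+(q)=\nu^{-1}\mathbb E\big[A_t(1-G)\min\{\Lambda F_t,\ o_t-\Lambda^{-1}(1-F_t)\}\big],$$
$$\Gamma_t^-(q)=\nu^{-1}\mathbb E\big[A_t(1-G)\max\{\Lambda^{-1}F_t,\ o_t-\Lambda(1-F_t)\}\big].$$
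These are continuous distribution functions. Let $\ell_t(\tau)$ be the $\tau$-quantile of $\Gamma_t^+$ and $u_t(\tau)$ that of $\Gamma_t^-$, and set
$$I_\tau(P)=[\,\ell_1(\tau)-u_0(\tau),\ \ u_1(\tau)-\ell_0(\tau)\,].$$

**Proposition 2.1 (Sensitivity bounds).**

(a) A law belongs to $\mathcal M^+$ if and only if its observed margin belongs to $\mathcal P$ and $\varepsilon\le\Pr(G=1\mid V,T,Y)\le1-\varepsilon$.

(b) Every law in $\mathcal M^+$ with observed margin $P$ has $\Delta_\tau\in I_\tau(P)$. Each endpoint is attained by such a law.

By part (a), $\mathcal M^+$ retains no conditional independence between $Y$ and $G$. It is a marginal sensitivity model whose strength is the unused room in the positivity assumption. Part (b) is the usual calculation for such models (Masten and Poirier, 2018; Dorn and Guo, 2023).

## 3 Limits of honest inference

The model $\mathcal M$ identifies the target and $\mathcal M^+$ does not. Our first theorem shows that no procedure has a better guarantee in one than in the other.

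To cover the assumptions of debiased machine learning, let $\hat g_t$ and $\hat F_t$ be fixed functions, such as estimates from an independent sample, with $\hat g_t\in[0,1]$ and $\hat F_t$ absolutely continuous. Write $\delta$ for total variation distance, and consider the restrictions
$$\|\hat g_T(V)-g_T\|_{2}<\gamma_1,\qquad \big\|\delta\{\hat F_T(\cdot\mid V),F_T\}\big\|_{2}<\gamma_2. \tag{1}$$
In $\mathcal M$, the true functions $g_T$ and $F_T$ are conditional on $(V,T)$. In $\mathcal M^+$, they are conditional on $(V,U,T)$.

**Theorem 3.1 (Equivalence).** Let $\theta$ be any function of the law of $(X,G,T,Y)$. For every $N$ and every bounded measurable loss $\mathcal L$,
$$\sup_{\mathcal M}\mathbb E\,\mathcal L(\theta;W_1,\dots,W_N)=\sup_{\mathcal M^+}\mathbb E\,\mathcal L(\theta;W_1,\dots,W_N).$$
In particular, every confidence set has the same worst-case coverage in the two models. The identity remains true if the law of $V$ is fixed in both models, or if (1) is imposed in both, or both.

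The theorem applies to a single QTE, to the whole quantile curve and to the average effect. It is an equality at each sample size, so it also applies to intervals that are only asymptotically honest.

The last sentence of the theorem shows that the nuisance error bounds in (1) are sensitivity parameters. An interval that is valid whenever the errors are below $(\gamma_1,\gamma_2)$ must be valid under every unrecorded variable that fits within those bounds. This accounts for the resemblance between the product remainder of doubly robust estimators and the omitted variable bound of Chernozhukov et al. (2022).

**Theorem 3.2 (Lower bound).** Let $C$ be honest at level $1-\alpha$. For every $P\in\mathcal P$, each endpoint of $I_\tau(P)$ belongs to $C$ with probability at least $1-\alpha$. If $C$ is an interval, then
$$\Pr\{I_\tau(P)\subseteq C\}\ge1-2\alpha .$$

This is not a worst-case statement. It holds at every $P$, however smooth, and for every $N$. The gap between the two bounding distributions is
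$$\Gamma_t^+(q)-\Gamma_t^-(q)=\frac{\Lambda-\Lambda^{-1}}{\nu}\,\mathbb E\big[A_t(1-G)\min\{F_t,\ 1-F_t,\ \pi_t,\ 1-\pi_t\}\big].$$
A surrogate therefore helps to the extent that it predicts whether an individual's outcome falls below $q$. For example, suppose that $o_t\equiv1$, that $V$ does not predict $Y$, and that $\varepsilon=0.1$. Then the median in each trial arm can be located only between the $1/18$ and $17/18$ quantiles of the corresponding registry arm.

## 4 Estimation and inference

### 4.1 A sample-splitting interval

Split the data into a training sample of size $m$ and a validation sample of size $n$. A *learner* is any rule, possibly randomized, that turns the training sample into four measurable functions $b_t^+(v)$, $b_t^-(v)$, $t=0,1$, with values in $[-\infty,\infty]$. We call them thresholds.

For a threshold $b$ and $\lambda>0$, let
$$H_\lambda(W;q,b)=G\,\mathbb I\{b(V)\le q\}+(1-G)\big[\lambda\,\mathbb I\{Y\le q<b(V)\}-\lambda^{-1}\mathbb I\{b(V)\le q<Y\}\big].$$
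The first term counts trial patients whose predicted outcome is at most $q$. The second corrects this count by the two kinds of prediction error seen in the registry, weighted as unfavourably as positivity allows.

**Definition 4.1 (Threshold interval).** With averages taken over the validation sample, let
$$\hat Z_t^\pm(q)=\frac1n\sum_{i=1}^nA_{t,i}\{H_{\Lambda^{\pm1}}(W_i;q,b_t^\pm)-\tau G_i\},\qquad r_n=\frac{\Lambda\{13+\sqrt{2\log(4/\alpha)}\}}{\varepsilon\sqrt n},$$
$$\hat\ell_t=\inf\{q:\hat Z_t^+(q)\ge-r_n\},\qquad \hat u_t=\sup\{q:\hat Z_t^-(q)\le r_n\}.$$
The interval of level $1-\alpha$ is $\hat C_\tau=[\hat\ell_1-\hat u_0,\ \hat u_1-\hat\ell_0]$. If one of the four sets is empty, set $\hat C_\tau=\mathbb R$.

The best thresholds are conditional quantiles at levels set by the sample score:
$$b_t^+(v)=\inf\{y:F_t(y\mid v)\ge\pi_t(v)\},\qquad b_t^-(v)=\inf\{y:F_t(y\mid v)\ge1-\pi_t(v)\}. \tag{2}$$
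A *plug-in learner* inserts estimates of $F_t$ and $g_t$ into (2), after clipping the estimate of $g_t$ to $[\varepsilon,1-\varepsilon]$.

### 4.2 Validity and asymptotic properties

Let $Z_t^\pm(q)$ be the expectation of $\hat Z_t^\pm(q)$ given the thresholds. Define their regret as
$$\rho=\max_{t,\pm}\ \sup_q\big|Z_t^\pm(q)-\nu\{\Gamma_t^\pm(q)-\tau\}\big|.$$
It does not depend on $\tau$, and it is zero for the thresholds (2).

**Theorem 4.1 (The lower bound is attained).** For every $P\in\mathcal P$, every learner and all $m,n$, there is an event of probability at least $1-\alpha$ on which (a) and (b) hold for all $\tau\in(0,1)$.

(a) $I_\tau(P)\subseteq\hat C_\tau$. In particular, $\hat C_\tau$ is honest.

(b) If $s=2(2r_n+\rho)/\varepsilon<\min(\tau,1-\tau)$, then
$$\hat C_\tau\subseteq[\,\ell_1(\tau-s)-u_0(\tau+s),\ \ u_1(\tau+s)-\ell_0(\tau-s)\,].$$

Moreover, the following holds as $m,n\to\infty$.

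(c) For the plug-in learner based on nearest neighbours, $\rho\to0$ in probability at every $P\in\mathcal P$. The endpoints of $\hat C_\tau$ then converge in probability to those of $I_\tau(P)$, provided that $\ell_t$ and $u_t$ are continuous at $\tau$.

Theorems 3.2 and 4.1 together show that $I_\tau(P)$ is the limit of the shortest honest interval. For instance, an honest test of $\Delta_\tau\ge0$ has power at most $\alpha$ at $P$ if $I_\tau(P)$ contains a nonnegative number. Otherwise, under the continuity in (c), the test based on $\hat C_\tau$ has power tending to one.

The interval is bounded in the limit without any condition on the tails of $Y$. No such result is possible for a mean (Bahadur and Savage, 1956).

### 4.3 Optimality in finite samples

With many covariates, the regret may be far from zero at any realistic sample size. One might hope that a more refined method, for example one based on higher-order U-statistics, could then avoid learning altogether. The next theorem determines how much such methods can gain.

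**Assumption 4.1 (Regular laws).** $S\in[0,1]^{d_s}$ and $Y\in[0,1]$. Let $\kappa$ be the law of $L=(G,T,S,(1-G)Y)$ when $G,T,S,Y$ are independent and uniform. For a constant $B>1$, the conditional density of $L$ given $X$ with respect to $\kappa$ is at most $B$, and $f_t(y\mid V)\ge1/B$ on $[0,1]$.

This places no restriction on the dimension or law of $X$, or on how the nuisance functions vary with $X$.

**Theorem 4.2 (Quadratic law).** Fix $\tau,\alpha,\eta\in(0,1)$. Let $\hat C_\tau$ have level $1-\eta$ and use $N$ validation records. Below, $C$ and $\hat C_\tau$ are computed from independent samples.

(a) There are constants $c$ and $N_0$, depending only on $(\varepsilon,B,\tau,\eta)$, with the following property. Let $N\ge N_0$. Let $\mathcal F\subset\mathcal P$ satisfy Assumption 4.1 and be totally bounded in total variation. Let $C$ be any honest interval of level $1-\alpha$ based on $N$ records. Then some learner using at most $2N^2\eta^{-2}\log B$ training records satisfies
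$$\inf_{P\in\mathcal F}\Pr\Big\{\hat C_\tau\subseteq C+\big[-cN^{-1/2},\,cN^{-1/2}\big]\Big\}\ge1-2\alpha-4\eta .$$

(b) The order $N^2$ cannot be lowered. Let $e\equiv1/2$, $\tau=1-\varepsilon$, $B=2$ and $m_N=o(N^2)$. There are finite families $\mathcal F_N\subset\mathcal P$ satisfying Assumption 4.1, honest intervals $C_N$ of level $1-\alpha$ based on $N$ records, and a constant $c'>0$, such that all learners using $m_N$ training records satisfy
$$\min_{P\in\mathcal F_N}\Pr\{\hat C_\tau\subseteq C_N+[-c',c']\}\le\eta+o(1).$$

The family $\mathcal F$ describes where the analyst wants short intervals. It may express smoothness, sparsity or any other structure. Coverage is still required on all of $\mathcal M$. The term $2\alpha$ reflects the right of $C$ to miss each endpoint with probability $\alpha$.

Part (a) is also a lower bound for all honest methods: structure that cannot be learned from order $N^2$ records cannot shorten an honest interval based on $N$ records. Part (b) shows that between $N$ and $N^2$ a real gain is possible.

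## 5 Conclusion

When a surrogate is continuous, honest inference under the identifying assumptions coincides with sensitivity analysis for an unrecorded variable. For the long-term QTE, the shortest honest interval has an explicit limit, and a simple sample-splitting interval attains it. In finite samples, no honest method improves on that construction by more than a square root in the sample size.

These results do not contradict the asymptotic theory of Z. Liu et al. (2026). They show that the precision of a Wald interval comes from the assumed accuracy of the learners, which should be reported and varied like any other sensitivity parameter.

Three limitations remain. The constant in $r_n$ is conservative, and we report no numerical study. The learner in Theorem 4.2(a) is a mixture of Bayes rules, and we make no claim about its computational cost. Finally, a smoothness bound with a known constant is not preserved by the construction behind Theorem 3.1, so assuming one can permit shorter intervals.

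## References

Aronow, P. M. and Lee, D. K. K. (2013). Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika* 100, 235–240.

Aronow, P. M., Robins, J. M., Saarinen, T., Sävje, F. and Sekhon, J. (2025). Nonparametric identification is not enough, but randomized controlled trials are. *Observational Studies* 11.

Asiaee, A., Pal, S., Beck, C. and Huling, J. D. (2026). Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595.

Athey, S., Chetty, R., Imbens, G. W. and Kang, H. (2025). The surrogate index. *Review of Economic Studies*, rdaf087.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27, 1115–1122.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

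Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics* 14, 3487–3524.

Chen, J. and Ritzwoller, D. M. (2023). Semiparametric estimation of long-term treatment effects. *Journal of Econometrics* 237, 105545.

Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A. and Syrgkanis, V. (2022). Long story short: omitted variable bias in causal machine learning. NBER Working Paper 30302.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association* 118, 2645–2657.

Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *Journal of the American Statistical Association* 120.

Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. ECCC Report TR00-020.

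Hu, W., Zhou, X.-H. and Wu, P. (2025). Identification and estimation of treatment effects on long-term outcomes in clinical trials with external observational data. *Statistica Sinica* 35, 959–980.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kallus, N. and Mao, X. (2025). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *Journal of the Royal Statistical Society B* 87, 480–509.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kothari, P. K. and Livni, R. (2018). Improper learning by refuting. *ITCS*.

Lee, Y. and Barber, R. F. (2021). Distribution-free inference for regression: discrete, continuous, and in between. *NeurIPS*.

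Liu, N., Liu, Y., Sasaki, Y. and Zhang, Y. (2026). Long-term quantile treatment effects with combined experimental and observational data. arXiv:2611.22984.

Liu, Z., Zhou, N., Wu, P. and Guo, X. (2026). Double/debiased machine learning of quantile treatment effects on long-term outcomes in clinical trials. arXiv:2605.14275.

Masten, M. A. and Poirier, A. (2018). Identification of treatment effects under conditional partial independence. *Econometrica* 86, 317–351.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19, 385–403.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

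Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics* 48, 1514–1538.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5, 595–620.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association* 101, 1619–1637.

Vadhan, S. (2017). On learning vs. refutation. *COLT*.

Wang, P. (2026). Nested sensitivity envelopes for transported quantile treatment effects. arXiv:2605.09264.

## Appendix A Proofs

### A.1 Proof of Proposition 2.1

**(a)** Take a law in $\mathcal M^+$. Transportability given $U$ yields
$$\Pr(G=1\mid V,U,T,Y)=\Pr(G=1\mid V,U,T)\in[\varepsilon,1-\varepsilon].$$
Averaging over $U$ gives the stated bound. Averaging also shows that Assumption 2.2 holds and that $Y$ has a density given $(V,T,G=0)$. So the observed margin is in $\mathcal P$.

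Conversely, suppose that the bound holds. Write the odds of $G=1$ given $(V,T=t,Y)$ as
$$o_t^*=\Lambda^{-1}+(\Lambda-\Lambda^{-1})\Pi_t(V,Y),\qquad 0\le\Pi_t\le1 .$$
By Bayes' rule, the density of $Y$ given $(V,T=t,G=1)$ is $o_t^*f_t/o_t$. Hence
$$\textstyle\int\Pi_t(V,y)f_t(y\mid V)\,dy=\pi_t(V). \tag{3}$$

Keep the law of $(V,G,T)$, and generate $U=(U_0,U_1)\in\{0,1\}^2$ and $Y$ as follows.

- Given $(V,T,G=0)$, let $U_0$ and $U_1$ be independent, with $U_t\sim\mathrm{Bernoulli}(\pi_t(V))$.
- Given $(V,T=t,G=1)$, give $U$ the density $\Lambda^{2U_t-1}/o_t$ with respect to the preceding law.
- Given $(V,U,T=t)$, in both samples, give $Y$ the density $\Pi_tf_t/\pi_t$ if $U_t=1$ and $(1-\Pi_t)f_t/(1-\pi_t)$ if $U_t=0$.

Summing over $U$ returns $f_t$ in the observational sample and $o_t^*f_t/o_t$ in the trial. The odds of $G=1$ given $(V,U,T)$ are $\Lambda^{\pm1}$. Also $\Pr(T=1\mid V,U,G=0)=\Pr(T=1\mid V,G=0)$. Transportability given $U$ and the existence of a density hold by construction. So the law is in $\mathcal M^+$.

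**(b)** By (a), the laws in $\mathcal M^+$ with margin $P$ correspond to the functions $\Pi_0,\Pi_1$ with values in $[0,1]$ that satisfy (3). For any function $\phi$,
$$\mathbb E[A_tG\,\phi(V)]=\mathbb E[A_t(1-G)\,o_t\phi(V)]. \tag{4}$$
Therefore
$$\nu\Gamma_t(q)=\mathbb E\Big[A_t(1-G)\Big\{\Lambda^{-1}F_t+(\Lambda-\Lambda^{-1})\int_{-\infty}^q\Pi_tf_t\,dy\Big\}\Big].$$
The integral lies between $\max(0,F_t+\pi_t-1)$ and $\min(F_t,\pi_t)$. Substituting these bounds gives $\Gamma_t^-\le\Gamma_t\le\Gamma_t^+$, and also the formula for the gap in Section 3.

The upper bound is attained for all $q$ by $\Pi_t=\mathbb I\{F_t(Y\mid V)\le\pi_t\}$. The lower bound is attained by $\Pi_t=\mathbb I\{F_t(Y\mid V)>1-\pi_t\}$. The two arms can be chosen separately, which gives both endpoints. ∎

### A.2 A recoding lemma

The idea of writing one variable into the far digits of another is due to Shah and Peters (2020). The version below preserves both the law of $V$ and the information in $(V,U)$ exactly.

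**Lemma A.1.** Suppose that $S$ has an atomless law given $X$, and that a random vector $R$ has a conditional density given $V$ with respect to a fixed $\sigma$-finite measure. Let $U$ be any random vector. For $J=2^k$ and $\omega\in[0,1)^J$, there is a measurable function $\tilde S$ of $(V,U,\omega)$ such that $\tilde V=(X,\tilde S)$ has the following properties.

(i) For each $\omega$, $\tilde V$ has the law of $V$, and $\sigma(\tilde V)=\sigma(V,U)$ up to null sets.

(ii) For each integrable $h$ with values in a separable Banach space, $\sup_\omega\mathbb E\|h(\tilde V)-h(V)\|\to0$ as $J\to\infty$.

(iii) Let $P_\omega$ and $P$ be the laws of $(\tilde V,R)$ and $(V,R)$. For each $N$, $\int P_\omega^N\,d\omega\to P^N$ in total variation as $J\to\infty$.

*Proof.* We use a standard fact. If a random vector $Z$ has an atomless law given $Z'$, then some function of $(Z',Z)$ is uniform on $[0,1)$, is independent of $Z'$, and together with $Z'$ determines $Z$ almost surely. To obtain it, map $Z$ into $\mathbb R$ by a Borel isomorphism and apply the conditional distribution function.

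Apply this to $S$ given $X$. We get a uniform variable $\xi=\xi(X,S)$ with $S=\psi(X,\xi)$. Let $j=\lfloor J\xi\rfloor$. Apply the fact again to $(S,U)$ given $(X,j)$. We get a uniform variable $\zeta$, independent of $(X,j)$, such that $(X,j,\zeta)$ determines $(S,U)$. With $\{\cdot\}$ denoting the fractional part, set
$$\tilde\xi=\frac{j+\{\zeta+\omega_j\}}{J},\qquad \tilde S=\psi(X,\tilde\xi).$$

For fixed $\omega$, the pair $(X,\tilde\xi)$ has the law of $(X,\xi)$. So $\tilde V$ has the law of $V$, and $\tilde\xi=\xi(X,\tilde S)$ almost surely. From $\tilde\xi$ we recover $j$ and $\zeta$, and hence $(S,U)$. This proves (i).

Let $h_J=\mathbb E[h(V)\mid X,j]$. Since $\lfloor J\tilde\xi\rfloor=j$, we have $\mathbb E\|h(\tilde V)-h_J\|=\mathbb E\|h(V)-h_J\|$. The right side tends to zero by martingale convergence, because $\sigma(X,j)$ increases to $\sigma(V)$. This proves (ii).

For (iii), draw $N$ independent units and an independent uniform $\omega$. The indices $j_1,\dots,j_N$ are distinct except with probability at most $\binom N2/J$. Given units with distinct indices, the variables $\{\zeta_i+\omega_{j_i}\}$ are independent and uniform. So $\int P_\omega^Nd\omega$ is within $\binom N2/J$ of $P_J^N$, where $P_J$ is obtained from $P$ by redrawing $\xi$ uniformly within its cell.

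Under $P_J$ the law of $V$ is unchanged. If $h(V)\in L^1$ is the conditional density of $R$ under $P$, then its conditional density under $P_J$ is $h_J$. The distance in (iii) is thus at most $\binom N2/J+\tfrac N2\,\mathbb E\|h(V)-h_J\|_1$, which tends to zero. ∎

### A.3 Proofs of Theorems 3.1 and 3.2

Since $\mathcal M\subset\mathcal M^+$, only one inequality in Theorem 3.1 needs proof. Take a law in $\mathcal M^+$, with unrecorded variable $U$ and observed margin $P$. Apply Lemma A.1 with $R=(G,T,(1-G)Y)$, and consider the law of $(X,\tilde S,G,T,Y)$ for fixed $\omega$.

The law of $(X,G,T,Y)$ has not changed. So Assumption 2.1 holds and $\theta$ has exactly its original value. By (i), the law of $V$ has not changed, so Assumption 2.4(a) holds. Again by (i), conditioning on $\tilde V$ is the same as conditioning on $(V,U)$, so Assumptions 2.2, 2.3 and 2.4(b) hold. The new law is therefore in $\mathcal M$. By (iii),
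$$\mathbb E_{P^N}\mathcal L(\theta;\cdot)=\lim_{J\to\infty}\int\mathbb E_{P_\omega^N}\mathcal L(\theta;\cdot)\,d\omega\le\sup_{\mathcal M}\mathbb E\,\mathcal L .$$

Suppose now that (1) holds for the original law. The true nuisance values under the new law are the same random variables as before, by (i). The estimates are now evaluated at $\tilde V$ instead of $V$. Apply (ii) to $\hat g_t$ and to the density of $\hat F_t$, viewed in $L^1(\mathbb R)$. Both are bounded in norm, so the two left sides of (1) change by $o(1)$ uniformly in $\omega$. The strict inequalities therefore persist for large $J$. This proves Theorem 3.1.

For Theorem 3.2, an honest set has coverage at least $1-\alpha$ on $\mathcal M^+$. By Proposition 2.1(b), each endpoint of $I_\tau(P)$ is the target of a law in $\mathcal M^+$ with observed margin $P$. An interval that contains both endpoints contains $I_\tau(P)$. ∎

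### A.4 Proof of Theorem 4.1

**Step 1: expectations.** By (4),
$$\mathbb E[A_tH_\lambda(W;q,b)]=\mathbb E\Big[A_t(1-G)\big\{\mathbb I(b>q)\,\lambda F_t+\mathbb I(b\le q)\,\big(o_t-\lambda^{-1}(1-F_t)\big)\big\}\Big].$$
For $\lambda=\Lambda$, the two options are the two terms of the minimum in $\Gamma_t^+$. For $\lambda=\Lambda^{-1}$, they are the two terms of the maximum in $\Gamma_t^-$. Since $\mathbb E[A_tG]=\nu$, all thresholds satisfy
$$Z_t^+(q)\ge\nu\{\Gamma_t^+(q)-\tau\},\qquad Z_t^-(q)\le\nu\{\Gamma_t^-(q)-\tau\}. \tag{5}$$
The first option minus the second equals $(\Lambda-\Lambda^{-1})(F_t-\pi_t)$ when $\lambda=\Lambda$, and $(\Lambda-\Lambda^{-1})(1-\pi_t-F_t)$ when $\lambda=\Lambda^{-1}$. So the thresholds (2) give equality in (5) for every $q$.

A plug-in threshold picks the wrong option only when the absolute value of the last factor is at most $|\hat F_t-F_t|+|\hat\pi_t-\pi_t|$. Hence
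$$\rho\le\frac\Lambda\varepsilon\max_t\sup_q\mathbb E\big[\mathbb I(T=t,G=0)\{|\hat F_t-F_t|(q\mid V)+|\hat\pi_t-\pi_t|(V)\}\big], \tag{6}$$
where the expectation is over a new record.

**Step 2: uniform deviation.** We can write
$$H_\lambda=\{G-(1-G)\lambda^{-1}\}\mathbb I(b\le q)+(1-G)\lambda\,\mathbb I(Y\le q)-(1-G)(\lambda-\lambda^{-1})\mathbb I(Y\vee b\le q).$$
So $A_tH_\lambda$ is a sum of three terms of the form $a\,\mathbb I(D\le q)$ with $|a|\le\Lambda/\varepsilon$. Symmetrize each term, order the observations by $D$, and apply Doob's $L^2$ inequality. The expected supremum over $q$ of each centred average is at most $4\Lambda/(\varepsilon\sqrt n)$. The term $\tau A_tG$ adds at most $1/(\varepsilon\sqrt n)$. Thus
$$\mathbb E\sup_{q,\tau}|\hat Z_t^\pm-Z_t^\pm|\le13\Lambda/(\varepsilon\sqrt n).$$
Each summand is bounded by $\Lambda/\varepsilon$ in absolute value. By McDiarmid's inequality and a union bound, with probability at least $1-\alpha$,
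$$\max_{t,\pm}\sup_{q,\tau}|\hat Z_t^\pm(q)-Z_t^\pm(q)|\le r_n. \tag{7}$$

**Step 3: parts (a) and (b).** Suppose that (7) holds. By (5), $\hat Z_t^+(\ell_t(\tau))\ge-r_n$ and $\hat Z_t^-(u_t(\tau))\le r_n$. So $\hat\ell_t\le\ell_t(\tau)$ and $\hat u_t\ge u_t(\tau)$, which is (a).

If $\hat Z_t^+(q)\ge-r_n$, then $\Gamma_t^+(q)\ge\tau-(2r_n+\rho)/\nu\ge\tau-s$, so $q\ge\ell_t(\tau-s)$. If $\hat Z_t^-(q)\le r_n$, then $\Gamma_t^-(q)\le\tau+s/2$, so $q\le u_t(\tau+s)$. This is (b).

**Step 4: part (c).** Stone (1977) proved that $k$-nearest-neighbour regression of a bounded response, with ties broken at random, is consistent in $L^1$ for every distribution if $k\to\infty$ and $k/m\to0$. This applies to $g_t$, and hence to $\pi_t$, and to $F_t(q\mid\cdot)$ for each fixed $q$.

Choose a finite grid $-\infty=q_0<\dots<q_K=\infty$ over which the increments of $\mathbb E[F_t(q\mid V)\mid T=t,G=0]$ are small. For $q\in[q_i,q_{i+1}]$, monotonicity gives
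$$|\hat F_t-F_t|(q)\le|\hat F_t-F_t|(q_i)+|\hat F_t-F_t|(q_{i+1})+F_t(q_{i+1})-F_t(q_i).$$
So the right side of (6) tends to zero in probability.

The left side of (7) also tends to zero in probability, and $r_n\to0$. For any fixed small $s'>0$, the argument of Step 3 then places $\hat\ell_t$ in $[\ell_t(\tau-s'),\ell_t(\tau+s')]$ with probability tending to one. The same holds for $\hat u_t$. Continuity at $\tau$ completes the proof. ∎

### A.5 Proof of Theorem 4.2(a)

The plan is to show that, after enough training records, the next $2N$ records look like an independent sample from a law whose nuisance functions the learner knows exactly. Step 2 is a conditional form of the entropy argument of Montanari (2008) and Raghavendra and Tan (2012).

**Step 1: the predictive law stays in the model.** First let $\mathcal F$ be finite and put a prior on it. Let $k_P(l\mid x)$ be the density of $L$ given $X=x$ with respect to $\kappa$.

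For each $x$, Assumptions 2.1, 2.2 and 4.1 are linear equalities and inequalities in $k_P(\cdot\mid x)$. For example, with omitted arguments integrated out, they include
$$k(G=1,T=1\mid x)=e(x)\,k(G=1\mid x),\qquad k(G=1,t,s\mid x)\ge\varepsilon\,k(t,s\mid x).$$
Choose versions of $k_P$ that satisfy them for every $x$.

Draw $P$ from the prior and then $W_1,W_2,\dots$ independently from $P$. Let $\mathcal D_m=(W_1,\dots,W_m)$, and let $\hat k_m(l\mid x)$ be the density of $L_{m+1}$ given $\mathcal D_m$ and $X_{m+1}=x$. It is a mixture of the $k_P(\cdot\mid x)$, with weights that depend on $(\mathcal D_m,x)$. So it satisfies the same linear conditions. Consequently, for any law $P_X$ of $X$, the law $\tilde P=P_X\otimes\hat k_m$ belongs to $\mathcal P$ and satisfies Assumption 4.1.

**Step 2: choosing the training size.** Let
$$h_m=-\mathbb E\log\hat k_m(L_{m+1}\mid X_{m+1}).$$
Since $\kappa$ is a probability measure and $\hat k_m\le B$, we have $-\log B\le h_m\le0$. Conditioning reduces entropy and the records are exchangeable, so $h_m$ is nonincreasing.

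Put $M=2N$ and compare two laws of $(\mathcal D_m,W_{m+1},\dots,W_{m+M})$. The *actual* law is the one above. In the *ideal* law, $P$, $\mathcal D_m$ and all the covariates are drawn as before, but the last $M$ values of $L$ are drawn independently from $\hat k_m(\cdot\mid X_i)$.

Write $h(\cdot\mid\cdot)$ for conditional entropy relative to $\kappa$ under the actual law. By exchangeability and the chain rule, the Kullback–Leibler divergence of the actual law from the ideal law is
$$\sum_{i=1}^M\Big\{h_m-h\big(L_{m+i}\mid\mathcal D_m,\ X_{m+1},\dots,X_{m+M},\ L_{m+1},\dots,L_{m+i-1}\big)\Big\}.$$
Each conditional entropy is at least the entropy given $X_{m+i}$ and all the other $m+M-1$ records. That entropy is $h_{m+M-1}\ge h_{m+M}$. So the divergence is at most $M(h_m-h_{m+M})$.

Let $K=\lceil M\log B/(2\eta^2)\rceil$. The $K$ differences $h_m-h_{m+M}$, for $m=0,M,\dots,(K-1)M$, sum to at most $\log B$. For one such $m$ the divergence is therefore at most $2\eta^2$. By Pinsker's inequality, the two laws are within $\eta$ in total variation. This $m$ is at most $m_0=\lfloor2N^2\eta^{-2}\log B\rfloor$.

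**Step 3: comparing the intervals.** Let the learner output the thresholds (2) computed from $\hat k_m$. They do not involve $P_X$. Use $N$ of the next $M$ records for validation and the other $N$ for $C$.

Under the ideal law, given $(P,\mathcal D_m)$, these records are independent draws from $\tilde P\in\mathcal P$, and the regret is zero. By Theorem 3.2, $I_\tau(\tilde P)\subseteq C$ with probability at least $1-2\alpha$.

Each of the minimum and maximum that define $\Gamma_t^\pm$ has slope at least $\Lambda^{-1}\ge o_t/\Lambda^2$ as a function of $F_t$. By (4) and Assumption 4.1, the functions $\Gamma_t^\pm$ of $\tilde P$ have slope at least $1/(B\Lambda^2)$ on $[0,1]$. Apply Theorem 4.1(b) with $s=4r_N/\varepsilon$, which is less than $\min(\tau,1-\tau)$ for $N\ge N_0$. With probability at least $1-\eta$,
$$\hat C_\tau\subseteq I_\tau(\tilde P)+[-x,x],\qquad x=8B\Lambda^2r_N/\varepsilon=cN^{-1/2}.$$

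The event $\{\hat C_\tau\subseteq C+[-x,x]\}$ depends only on the records and on any independent randomization in $C$. Its probability is at least $1-2\alpha-\eta$ under the ideal law, and hence at least $1-2\alpha-2\eta$ under the actual law.

**Step 4: removing the prior.** To each randomized learner using at most $m_0$ records, attach the vector of probabilities of this event, indexed by $P\in\mathcal F$. These vectors form a convex set.

Suppose that none of them had all coordinates above $1-2\alpha-3\eta$. A separating hyperplane would then give a prior under which every learner has average probability at most $1-2\alpha-3\eta$. This contradicts Step 3, so the claim holds for finite $\mathcal F$.

If $\mathcal F$ is totally bounded, apply the result to a finite subset that is an $\eta/(m_0+2N)$-net. Replacing $P$ by a nearest point of the net changes the probability by at most $\eta$. ∎

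### A.6 Proof of Theorem 4.2(b)

**The family.** Let $K=\lceil N\sqrt{m_N+1}\rceil$, so that $K\to\infty$, $m_N=o(K)$ and $K=o(N^2)$. Let $X$ be uniform on $\{1,\dots,K\}$, let $S$ be uniform, and let $G$ and $T$ be fair coins, all independent.

In the observational sample, let $Y$ be uniform on $[0,1]$ if $T=0$. If $T=1$, let it have density $1+\tfrac12\sigma_X\,\mathrm{sgn}(\tfrac12-y)$. Call this law $P_\sigma$, and let $\mathcal F_N=\{P_\sigma:\sigma\in\{\pm1\}^K\}$. We average over uniformly random $\sigma$.

Let $P_0$ be the law with $\sigma=0$. Under all these laws, $o_t=1$, $\pi_t=\varepsilon$, and $u_0=u_0(\tau)$ is the same number. Under $P_0$ we have $\ell_1(\tau)=\varepsilon$, because $\Lambda\varepsilon=\tau$.

Put $\gamma=(\Lambda-\Lambda^{-1})\varepsilon/8$. Fix $\zeta\in(0,\varepsilon/2]$ so small that $q=\varepsilon+\zeta\le1/2$ and $(\Lambda+\Lambda^{-1})\zeta/4<\gamma^2/(32\Lambda)$.

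**A bound valid on all of $\mathcal P$.** At this $q$,
$$A_1\{H_\Lambda(W;q,b)-\tau G\}=E+\mathbb I\{b(V)\le q\}D,$$
where
$$E=2T\{(1-G)\Lambda\mathbb I(Y\le q)-\tau G\},\qquad D=2T\big[G-(1-G)\{\Lambda\mathbb I(Y\le q)+\Lambda^{-1}\mathbb I(Y>q)\}\big].$$
Partition the covariate space into $K$ cells, each containing one support point of the family. For an arbitrary $P\in\mathcal P$, let $\mu_k$ be the probability of cell $k$, and let $D_k=\mathbb E[D\,\mathbb I(X\in\text{cell }k)]$. Put
$$\theta_1=K\sum_k\mu_k^2,\qquad \theta_2=K\sum_kD_k^2,\qquad \theta_3=\mathbb E[E+D/2].$$

Take $b=-\infty$ on the cells with $D_k<0$ and $b=\infty$ elsewhere. Then (5) gives
$$\nu\{\Gamma_1^+(q)-\tau\}\le\theta_3-\tfrac12\sum_k|D_k| .$$
Since $|D_k|\le2\Lambda\mu_k$ and $\sum_k(\mu_k-1/K)^2=(\theta_1-1)/K$, the Cauchy–Schwarz inequality gives
$$\theta_2\le2\Lambda K\sum_k\mu_k|D_k|\le2\Lambda\sum_k|D_k|+4\Lambda^2\sqrt{\theta_1(\theta_1-1)} .$$
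So there is a constant $\zeta_1>0$ such that
$$\theta_1\le1+2\zeta_1,\quad\theta_2\ge\frac{\gamma^2}3,\quad\theta_3\le\frac{\gamma^2}{24\Lambda}\quad\Longrightarrow\quad\Gamma_1^+(q)<\tau\quad\Longrightarrow\quad q^1_\tau>q. \tag{8}$$

**An honest interval based on $N$ records.** Estimate $\theta_3$ by a sample mean. Estimate $\theta_1$ and $\theta_2$ by the collision statistics (Goldreich and Ron, 2000)
$$\frac K{N(N-1)}\sum_{i\ne j}\phi(W_i)\phi(W_j)\,\mathbb I(X_i,X_j\text{ lie in the same cell}),$$
with $\phi=1$ and $\phi=D$ respectively.

These statistics are unbiased. By Hoeffding's variance formula, their variances are at most a constant times $K^2(\|\mu\|_3^3/N+\|\mu\|_2^2/N^2)$. Since $\|\mu\|_3\le\|\mu\|_2$ and $\|\mu\|_2\ge K^{-1/2}$, this is at most a constant times $\theta_1^2(\sqrt K/N+K/N^2)=o(\theta_1^2)$, uniformly on $\mathcal P$.

Say that the data *pass* if
$$\hat\theta_1\le1+\zeta_1,\qquad\hat\theta_2\ge\gamma^2/2,\qquad\hat\theta_3\le\gamma^2/(32\Lambda).$$
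By Chebyshev's inequality, the probability of passing while the premise of (8) fails tends to zero uniformly on $\mathcal P$.

Compute $\hat u_0$ as in Definition 4.1 at level $1-\alpha/2$, using the fixed thresholds (2) of $P_0$. Let $C_N=[q-\hat u_0,\infty)$ if the data pass and $\hat u_0$ is finite, and $C_N=\mathbb R$ otherwise. By (8) and Step 3 of Section A.4, $C_N$ is honest at level $1-\alpha$ for large $N$. For the remaining $N$, take $C_N=\mathbb R$.

Under $P_\sigma$ we have $\theta_1=1$ and
$$\mathbb E[D\mid X]=\tfrac12(\Lambda-\Lambda^{-1})\{\varepsilon-q(1+\sigma_X/2)\}.$$
This has absolute value at least $\gamma$, so $\theta_2\ge\gamma^2$. Also
$$\theta_3=\tfrac14(\Lambda+\Lambda^{-1})(\zeta+q\bar\sigma/2),$$
where the mean sign $\bar\sigma$ tends to zero in probability. The data therefore pass with probability tending to one. The thresholds for the control arm have no regret, so $\hat u_0\to u_0$. The lower endpoint of $C_N$ thus converges in probability to $\varepsilon+\zeta-u_0$.

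**No learner with $m_N$ records matches it.** Let $q'=\varepsilon+\zeta/2$. For given thresholds, $Z_1^+(q')$ under $P_\sigma$ equals its value under $P_0$ plus $K^{-1}\sum_k\sigma_ka_k$. The coefficients $a_k$ are bounded and depend only on the thresholds.

Given the training sample, the signs of the unseen cells are independent and uniform. So the added term is $O_P(m_N/K+K^{-1/2})=o_P(1)$, uniformly over learners. By (5), the value under $P_0$ is at least $\nu\{\Gamma_1^+(q')-\tau\}$, which is a positive constant. Hence $Z_1^+(q')\ge0$ with probability tending to one.

On this event and on (7), we have $\hat\ell_1\le q'$ and $\hat u_0\ge u_0$ for the learner's interval. With probability at least $1-\eta-o(1)$, the lower endpoint of $\hat C_\tau$ is therefore at most $\varepsilon+\zeta/2-u_0$. Take $c'=\zeta/4$. The average over $\sigma$ of $\Pr\{\hat C_\tau\subseteq C_N+[-c',c']\}$ is then at most $\eta+o(1)$, and so is the minimum. ∎
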